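# Variable clustering with limited memory: minimax-optimal sample sizes and algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $G$-block covariance model, $p$ variables fall into $K$ hidden groups of size $m$. The PECOK algorithm recovers these groups from a sample about $K$ times larger than exhaustive search needs, and this loss is believed to be computational. We prove, without any complexity assumption, that it is unavoidable for every procedure that makes few passes over the data and keeps fewer than about $m^2$ bits, whatever its running time. We also determine the whole tradeoff between memory and sample size. Suppose that $K\le m$ and that the within-group covariance is $\tau\le 1/p$. With $M\gtrsim p$ bits and polylogarithmically many passes, the minimax sample size in the isotropic model is, up to logarithmic factors,
$$\frac1{m\tau^2}\,\min\Big\{K,\ \max\Big(1,\frac p{\sqrt M}\Big)\Big\}.$$
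Two one-pass algorithms attain it. Below the threshold of our lower bound, no procedure classifies correctly a non-vanishing fraction of the variables.

## 1. Introduction

Variable clustering seeks a partition of the coordinates of a random vector into groups that behave alike. Bunea, Giraud, Luo, Royer and Verzelen [1] formalized the task through the $G$-block covariance model $\Sigma=ACA^\top+\Gamma$, where $A$ is the membership matrix of a partition $G^*$ and $\Gamma$ is diagonal. They measured its difficulty by the gap $\Delta(C)=\min_{k\ne l}(C_{kk}+C_{ll}-2C_{kl})$.

For $K$ groups of size $m$ and unit noise, the leading term of their minimax threshold is $\sqrt{\log p/(nm)}$. Their polynomial-time algorithm, PECOK, works at $\sqrt{(K\vee\log p)/(nm)}$. They suggested that the factor $K$ reflects a computational barrier, and left the question open.

There is now good evidence for such a barrier. When $C$ and $\Gamma$ are multiples of the identity, the columns of the data matrix form a Gaussian mixture with Gaussian centers. The limits of low-degree polynomials for this mixture are established in [2–5]. Passing from polynomials to general algorithms, however, rests on a conjecture.

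Here we restrict the memory of a procedure and leave its computations arbitrary. In this setting the barrier can be proved, and the amount of memory needed to cross it can be computed.

### 1.1 The model and the procedures

**(A) The isotropic $G$-block model.** Let $p=Km$, and let $\Theta$ be the set of maps $\theta:[p]\to[K]$ whose fibers $G_k=\theta^{-1}(k)$ all have size $m$. Write $u_k$ for the indicator vector of $G_k$, and $G^*=\{G_1,\dots,G_K\}$. We observe $n$ independent centered Gaussian vectors with covariance
$$\Sigma_\theta=I+\tau\sum_{k=1}^K u_ku_k^\top .\tag{1.1}$$
Here $\Delta(C)=2\tau$ and $\Gamma=I$. The model is therefore contained in the minimax class $\mathcal D(m,\tau)$ of [1], and our lower bounds apply to that class. We set
$$n_0=\frac1{m\tau^2}.$$
For $\tau\le 1/m$, the results of [1] give exact recovery from about $n_0$ observations by exhaustive search, and from about $Kn_0$ by PECOK.

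**(B) Procedures with limited memory.** An *$(R,M)$-procedure* reads the observations in order, $R$ times over, and holds a state in $\{0,1\}^M$. The new state is an arbitrary measurable function of the old state, the current observation, the position in the stream and a random seed. The output $\widehat G$ is a function of the last state and the seed. The parameters $K,m,\tau$ are known. This is the computational model of [10].

### 1.2 Our contribution

Table 1 summarizes the results.

| Memory in bits | Minimax sample size | Threshold on $\Delta(C)$ | Attained by |
|---|---|---|---|
| $p\lesssim M\lesssim m^2$ | $Kn_0$ | $\sqrt{K/(nm)}$ | power iterations |
| $m^2\lesssim M\lesssim p^2$ | $n_0\,p/\sqrt M$ | $\sqrt{K/(n\sqrt M)}$ | search on a subset of the variables |
| $M\gtrsim p^2$ | $n_0$ | $\sqrt{1/(nm)}$ | search on all the variables |

*Table 1. Thresholds up to logarithmic factors, for $K\le m$, $\tau\le1/p$ and polylogarithmic $R$.*

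**(1) An unconditional barrier at the rate of PECOK.** Theorem 2.1 shows that the factor $K$ cannot be removed with fewer than about $m^2$ bits. For $K=p^{\delta}$, this is $p^{2-2\delta}$ bits, although the partition itself takes only $p\log_2K$ bits to write down. The bound allows several passes, holds for exactly balanced groups, and excludes even partial recovery.

**(2) The optimal tradeoff.** Theorem 2.2 gives matching bounds from linear to quadratic memory. Raising the memory from $p$ to $m^2$ brings no gain beyond logarithms. Past $m^2$, dividing the sample size by $x$ requires multiplying the memory by $x^2$.

**(3) A lower bound technique without a null model.** The memory bounds of [9, 11] compare the data with pure noise. Here every variable belongs to a group, and we work under the law of the data throughout. We show that, given everything the procedure has recorded, the labels of most pairs of variables can be exchanged with little effect on the likelihood.

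### 1.3 Organization of the paper

Section 2 states the lower bound and the tradeoff. Section 3 presents the algorithms. Section 4 discusses related work and the limits of the results. The proofs are in Appendices A and B.

### 1.4 Notation

We write $|v|$ and $|v|_\infty$ for the Euclidean and sup norms, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $e_a$ for the canonical basis vectors. The $a$-th column of a matrix $W_t$ is $W_{t,a}$. The letters $c,c_1,\dots$ and the symbol $O(\cdot)$ refer to numerical constants that may change from line to line. The overlap of a partition $\widehat G$ with $G^*$ is
$$\mathrm{ov}(\widehat G,G^*)=\frac1p\max_{\sigma}\sum_{k=1}^K|G_k\cap\widehat G_{\sigma(k)}|,$$
where $\sigma$ is injective and $\widehat G$ is padded with empty groups if needed.

## 2. Minimax sample sizes under a memory constraint

**Theorem 2.1.** *There is a constant $c_1$ such that the following holds for $p\ge c_1$. Let $L=\log(npR)$ and assume that*
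$$1\le\frac n{n_0}\le L^{-16}\min\Big\{K,\ m,\ \frac p{\sqrt{RM}},\ \frac{n_0}{pR}\Big\}.\tag{2.1}$$
*If $\theta$ is uniform on $\Theta$, every $(R,M)$-procedure satisfies $\mathbb E[\mathrm{ov}(\widehat G,G^*)]\le 9/L$.*

The proof is given in Appendix A. The first three terms of the minimum in (2.1) correspond to algorithms: PECOK or power iterations, the COD algorithm of [1], and the search of Section 3.2. The last term comes from the proof. It is at least $K/R$ when $\tau\le1/p$.

Let $n^*(R,M)$ be the smallest $n$ for which some $(R,M)$-procedure has $\mathbb P_\theta(\widehat G=G^*)\ge3/4$ for all $\theta\in\Theta$. Put
$$\ell=\log(p/\tau),\qquad F(M)=K\wedge\Big(1\vee\frac p{\sqrt M}\Big).$$

**Theorem 2.2.** *There are constants $c_1,c_2$ such that, if $K\ge2$, $m\ge c_1\log p$, $\tau\le1/p$ and $M\ge c_1(p\vee K^2)\ell^3$, then for every $R\ge1$,*
$$\frac{n_0F(M)}{c_2R\log^{16}(pR/\tau)}\le n^*(R,M)\le c_2\,\ell^3\,n_0F(M).$$

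The proof is given in Appendix B.3.

**Remark 1.** Lloyd's algorithm, power iterations and message passing can be run with $O(pK)$ stored numbers and one pass per iteration. Up to logarithmic factors, Theorem 2.1 shows that no method with these resources succeeds below $Kn_0$ in fewer than $(m/K^2)\wedge(p\tau)^{-2}$ iterations, whatever its update rule.

**Remark 2.** The proof also covers distributed estimation. Suppose that each machine holds $p$ observations, and that in each of $R$ rounds the machines broadcast $M$ bits in turn. Theorem 2.1 holds for every such protocol.

**Remark 3.** The two main terms of (2.1) have the following interpretation. The label of a variable can be learned by correlating it with a proxy for a group. One kind of proxy is a weak guess spread over all the variables. Such guesses reinforce themselves only when $n\gtrsim Kn_0$. The other kind is a list of about $H=1/(n\tau^2)$ members of the group. Finding these lists takes about $(KH)^2=(pn_0/n)^2$ stored covariances. The proof shows that a procedure cannot do better by other means.

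## 3. One-pass algorithms for variable clustering

Both algorithms read the stream in disjoint batches, and $\widehat\Sigma$ denotes the sample covariance of the current batch. Only the required linear functionals of $\widehat\Sigma$ are accumulated, each on $O(\ell)$ bits.

### 3.1 Perfect recovery with near-linear memory

The first algorithm adapts the streaming power method of [15, 16].

> **The power algorithm**
>
> 1. Draw $\lceil36\log p\rceil$ independent vectors $v$, each uniform on $\{\pm\sqrt m\}^p$.
> 2. Repeat $\lceil\log_2m\rceil$ times: read a batch of $\lceil c_0Kn_0\log^2p\rceil$ observations, and replace each $v$ by $(\widehat\Sigma-I)v/(\tau m)$.
> 3. Link $a$ and $b$ if $|v_a-v_b|\le1/2$ for every $v$, and output the connected components.

**Proposition 3.1.** *Let $m\ge2$ and $\tau\le1/m$, and let the constant $c_0$ be large enough. The power algorithm uses $O(Kn_0\log^3p)$ observations and $O(p\ell^2)$ bits. It returns $G^*$ with probability at least $1-c/p$.*

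This algorithm runs in polynomial time. In the first line of Table 1, unlimited running time therefore brings no advantage.

### 3.2 Perfect recovery with larger memory

The second algorithm searches exhaustively on a random subset of the variables, a device already used for cliques in graph streams (see [11]). It then grows the seeds it has found. Fix an integer $q$, put the variables in a uniformly random order, and let $S_x$ be the set of the first $p\wedge xK$ of them. Let $n_1=\lceil c_0\log p/(q\tau^2)\rceil$.

> **The search-and-grow algorithm**
>
> 1. Read $n_1$ observations and store $\widehat\Sigma$ on $S_{2q}\times S_{2q}$. For $U,U'\subset S_{2q}$ of size $q$, let $\mathrm{sc}(U,U')=\mathbf 1_U^\top(\widehat\Sigma-I)\mathbf 1_{U'}/(q^2\tau)$.
> 2. Select a maximal family of such sets with $\mathrm{sc}(U,U)\ge0.99$, and with $\mathrm{sc}(U,U')\le1/2$ for distinct members. Abort unless it has $K$ members. Call these the seeds $U_1,\dots,U_K$.
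> 3. For $i=0,1,\dots$, cut $S_{2^iq^2}$ into $2^i$ lots of at most $q^2K$ variables.
>    - For each lot, read $\lceil n_1/2^i\rceil$ observations. Assign each $a$ in the lot to the $k$ maximizing $e_a^\top(\widehat\Sigma-I)\mathbf 1_{U_k}/|U_k|$.
>    - If $S_{2^iq^2}=[p]$, output the resulting classes. Otherwise take them as the new seeds.

**Proposition 3.2.** *Let $\tau\le1/m$ and $c_0\log p\le q\le m/2$, with $c_0$ large enough. The search-and-grow algorithm uses $O(n_0(m/q)\log^2p)$ observations and $O((q^2K^2+p)\ell)$ bits. It returns $G^*$ with probability at least $1-c/p$.*

Both propositions are proved in Appendix B.

## 4. Discussion

### 4.1 Comparison with other lower bounds

**Conjectural barriers.** The analogous gap for block models on graphs was conjectured in [8]. Reductions from planted clique give conditional hardness for sparse PCA [6] and for graphs partly covered by planted cliques [7]. The low-degree bounds [2–5] constrain the algebraic form of the estimator, whereas ours constrain its memory. Neither kind implies the other. In the setting of Table 1, both lead to the sample size $Kn_0$.

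**Memory bounds.** Raz [13] proved a quadratic memory bound for learning parities. Closer to our problem, Dagan and Shamir [9] treat the detection of one correlated pair, and Dudeja and Hsu [10] treat tensor PCA and related problems. Garg, Hastings, Pabbaraju and Sharan [11] treat the detection of one sparse spike or one biclique. These three works bound the product of sample size, passes and memory, and the bounds of [11] are near tight at logarithmic memory. A bound on this product alone cannot describe the first two lines of Table 1. One-pass tradeoffs for Gaussian mixtures and related tasks are studied in [12].

**Ingredients of the proof.** The passage from streams to communication protocols goes back to [14]. Bounding conditional means of the noise by the length of the transcript is as in [17]. Lemma A.2 is a form of the spread property of [18]. Decoupling by a random subset and the Rademacher–Menshov decomposition are classical. To our knowledge, the exchange argument of Appendix A is new, together with the way it is iterated.

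### 4.2 Limits of the results

We do not prove hardness for polynomial-time algorithms that store the whole sample covariance. The upper bounds are proved for model (1.1) only. The two bounds match for $\tau\le1/p$. For larger $\tau$, Theorem 2.1 still gives a gap as long as $n_0\gg p$, but we do not claim that it is sharp there. The case $p\ll M\ll K^2$, which requires $K\gg m$, remains open. The powers of the logarithms have not been optimized.

## Appendix A. Proof of Theorem 2.1

Throughout, $p$, and hence $L$, exceeds a large numerical constant. We use standard Gaussian, Hoeffding and Bernstein bounds, for which see [19]. By conditioning on the seed, we may assume that the procedure is deterministic.

### A.1 Transcripts and exposures

By (2.1), $n\ge n_0\ge p$. We append unread observations so that $n=Tp$ for an integer $T$. This at most doubles $n$, and we keep the original value of $L$. Put
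$$\beta=2\tau,\qquad s=p\beta^2m,\qquad \nu=Ts,\qquad J=RT\le e^L .$$
Condition (2.1) gives
$$1\le\nu\le L^{-15}\min\Big\{K,\ m,\ \frac p{\sqrt{RM}},\ \frac1{Rs}\Big\}.\tag{A.1}$$
In particular, $\beta m\le1$ and $p\ge L^{30}$.

Cut the data into $p\times p$ blocks $X_1,\dots,X_T$ of consecutive rows. We realize them as
$$\sqrt2X_t=Y_t+W_t .$$
Given $\theta$, the rows of the $Y_t$ are independent $N(0,I+\beta\sum_ku_ku_k^\top)$. The $W_t$ are independent standard Gaussian matrices, independent of $(\theta,Y)$.

For $j\le J$, let $\Pi^j$ list the states of the procedure after each of its first $j$ block readings. We call $j$ the time. Each state is a function of the earlier ones and of one block. Hence, for suitable sets $\mathcal S_t^\pi$,
$$\{\Pi^j=\pi\}=\{Y_t+W_t\in \mathcal S_t^\pi\text{ for all }t\}.$$
We discard the transcripts $\pi$ for which one of these sets is Lebesgue-null. Let $\mathcal G_j=\sigma(\theta,Y,\Pi^j)$, let $\mathbb E_j$ be the conditional expectation given $\mathcal G_j$, and put
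$$V_t^j=\mathbb E_j[W_t].$$
Given $\mathcal G_j$, the $W_t$ are independent, and $W_t$ is a standard Gaussian matrix conditioned on $Y_t+W_t\in \mathcal S_t^{\Pi^j}$. Thus $V_t^j$ is a function of $(Y_t,\Pi^j)$, and it changes only when block $t$ is read.

A standard Gaussian vector conditioned on an event of probability $\varpi$ has a mean of squared norm at most $2\log(1/\varpi)$. There are at most $2^{JM}$ transcripts, so
$$\mathbb E_0\sum_t\|V_t^J\|_F^2\le2JM.\tag{A.2}$$

The *exposure* of variable $a$ to group $k$ at time $j$ is
$$x_j(a,k)=\max_{i\le j}\ \beta\Big(\sum_t\langle V^i_{t,a},Y_tu_k\rangle^2\Big)^{1/2}.$$
It vanishes at time $0$ and is nondecreasing. For $a\ne b$, let $\bar x_j(a,b)$ be the largest of the four exposures $x_j(a',k)$ with $a'\in\{a,b\}$ and $k\in\{\theta_a,\theta_b\}$. We set
$$\varepsilon=L^{-2},\qquad H=\frac m{L^5\nu},\qquad\text{so that}\qquad L^{10}\Big(1\vee\frac mK\Big)\le H\le m .$$

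Finally, we split $[T]$ into at most $3\nu L^5$ intervals, called *epochs*, each of at most $L^{-5}/s$ blocks.

### A.2 Exchanging two labels

Fix $a\ne b$ and an epoch $g$. We define a map $\Phi=\Phi^g_{ab}$ on triples $(\theta,Y,\Pi^J)$. If $\theta_a=\theta_b$, it is the identity. Otherwise write $k=\theta_a$ and $l=\theta_b$, let $\theta'$ be $\theta$ with these two labels exchanged, and put
$$\gamma=\frac{\beta}{1+\beta(m-1)},\qquad d_t=\gamma Y_t\big((u_l-e_b)-(u_k-e_a)\big),\qquad N_t=d_t(e_a-e_b)^\top\mathbf 1_{t\notin g}.$$
Then $\Phi(\theta,Y,\Pi^J)=(\theta',Y+N,\Pi^J)$. The vector $d_t$ does not involve columns $a$ and $b$, so $\Phi$ is an involution with unit Jacobian. It leaves the transcript and the blocks of epoch $g$ unchanged.

Let $\mu_\theta$ be the density of $Y_t$ given $\theta$. The columns other than $a,b$ have the same law under $\theta$ and $\theta'$. Given these columns, $Y_{t,a}$ and $Y_{t,b}$ are independent Gaussian vectors with covariance $(1+\gamma)I$. Under $\theta$ their means are $\gamma Y_t(u_k-e_a)$ and $\gamma Y_t(u_l-e_b)$. Under $\theta'$ these two means are exchanged. Hence $\mu_{\theta'}(Y_t+N_t)=\mu_\theta(Y_t)$ for $t\notin g$.

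By the Gaussian shift formula, applying $\Phi$ multiplies the density of $(\theta,Y,\Pi^j)$ by
$$\Lambda_j=\prod_{t\in g}\frac{\mu_{\theta'}(Y_t)}{\mu_\theta(Y_t)}\prod_{t}(1+z_t),\qquad z_t=\mathbb E_j[\zeta_t],\qquad \zeta_t=e^{\langle W_t,N_t\rangle-\|N_t\|_F^2/2}-1 .$$
We put $\Lambda_j=1$ when $\theta_a=\theta_b$. For every $\mathcal G_j$-measurable $f\ge0$,
$$\mathbb E[\Lambda_j\cdot f\circ\Phi]=\mathbb E[f].\tag{A.3}$$

**Lemma A.1.** *There is an event $\Omega$ with $\mathbb P(\Omega^c)\le e^{-L^3/2}$ on which the following hold for all values of the indices.*

1. *$x_j(a,k)\le x_{j-1}(a,k)+L^{-4}$.*
2. *$|x_j(a',k')\circ\Phi^g_{ab}-x_j(a',k')|\le L^{-4}$.*
3. *If $\bar x_j(a,b)\le3\varepsilon$, then $\Lambda_j\ge1/2$.*

*Proof.* Let $\alpha=8L^3$, and let $\Omega$ be the event that, for all indices:

- (a) $\|Y_t\|_{op}\le5\sqrt p$;
- (b) $\mathbb E_j\exp\big(\langle W_{t,a},y\rangle^2/(4|y|^2)\big)\le e^{L^3}$, for $y=Y_tu_k$ and for $y=Y_te_b$;
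- (c) $\prod_{t\in g}\mu_{\theta'}(Y_t)/\mu_\theta(Y_t)\ge e^{-1/8}$;
- (d) $\mathbb E_j\prod_t(1-\alpha\zeta_t)_+\le e^{L^3}$.

*Probability of $\Omega$.* The rows of $Y_t$ have covariance at most $2I$, so each instance of (a) fails with probability at most $e^{-p/2}$. By Markov's inequality, each instance of (b) fails with probability at most $\sqrt2e^{-L^3}$.

Under (a), $|d_t|^2\le50s$. Given $\theta$ and the columns other than $a,b$, the logarithm of the product in (c) is $N(-v/2,v)$, where $v=2\sum_{t\in g}|d_t|^2/(1+\gamma)$. Since (a) forces $v\le100L^{-5}$, the probability that (a) holds and an instance of (c) fails is at most $e^{-L^3}$.

For (d), use $(1-x)_+\le1-x+x^4$. We have $\mathbb E_0\zeta_t=0$ and, under (a), $\mathbb E_0\zeta_t^4\le cs^2$. Hence
$$\mathbb E_0\prod_t(1-\alpha\zeta_t)_+\le\exp(c\alpha^4\nu s)\le2,$$
and Markov's inequality applies. There are $e^{O(L)}$ conditions in all, which gives the bound on $\mathbb P(\Omega^c)$.

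*Conditional moments.* We now work on $\Omega$. Put $\omega=\sqrt{L^3s}\le L^{-6}$ and $\rho=\omega^2+\omega/\sqrt m$. By (A.1),
$$\sqrt T\rho=L^3\sqrt{\nu s}+\sqrt{L^3\nu/m}\le2L^{-9/2}.\tag{A.4}$$
Let $\|\cdot\|_{\psi_2}$ be the sub-Gaussian norm under $\mathbb E_j$. By (a), (b) and Jensen's inequality,
$$\|\beta\langle W_{t,a},Y_tu_k\rangle\|_{\psi_2}\le c\omega,\qquad\|\beta\langle W_{t,a},Y_te_b\rangle\|_{\psi_2}\le c\omega/\sqrt m.\tag{A.5}$$
It follows that $\|\langle W_t,N_t\rangle\|_{\psi_2}\le c\omega$. Therefore
$$\mathbb E_j\zeta_t^2\le c\omega^2,\qquad z_t=\langle V_t^j,N_t\rangle+O(\omega^2).\tag{A.6}$$

*Part 1.* Only one term of the sum defining the exposure changes at time $j$. By (A.5), the exposure grows by at most $c\omega\le L^{-4}$.

*Part 2.* Applying $\Phi$ replaces $V_t^j$ by
$$V'_t=\frac{\mathbb E_j[W_t(1+\zeta_t)]}{1+z_t}-N_t .$$
It replaces $y=\beta Y_tu_{k'}$ by $y'=y+\eta_1\beta Y_t(e_b-e_a)+\eta_2\beta d_t$, where $\eta_1,\eta_2\in\{0,\pm1\}$. By (A.5) and $\beta\le1/m$,
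$$\|\langle W_{t,a'},y'-y\rangle\|_{\psi_2}\le c\omega/\sqrt m .$$
Also, $|\langle N_{t,a'},y'\rangle|\le cs$. With (A.6) and the Cauchy–Schwarz inequality, this gives
$$\langle V'_{t,a'},y'\rangle=\langle V^j_{t,a'},y\rangle+O(\rho).$$
This holds at every time, so part 2 follows from (A.4).

*Part 3.* By (A.5) and (A.6),
$$z_t=\gamma\langle V^j_{t,a}-V^j_{t,b},Y_t(u_l-u_k)\rangle\mathbf 1_{t\notin g}+O(\rho).$$
Thus $(\sum_tz_t^2)^{1/2}\le13\varepsilon$. Moreover $|\alpha z_t|\le c\alpha\omega\le1/2$. Conditional independence, Jensen's inequality and (d) give $\prod_t(1-\alpha z_t)\le e^{L^3}$.

Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain $\sum_tz_t\ge-1/8-\alpha\sum_tz_t^2$. The same inequality then gives
$$\sum_t\log(1+z_t)\ge-\tfrac18-169(\alpha+1)\varepsilon^2\ge-\tfrac14 .$$
Together with (c), this yields $\Lambda_j\ge e^{-3/8}\ge 1/2$. ∎

We use (A.3) and part 3 in the following form. Let $\mathcal A'\in\mathcal G_j$. Suppose that $\bar x_j(a,b)\le3\varepsilon$ on $\mathcal A\cap\Omega$, and that $\Phi(\mathcal A\cap\Omega)\subset\mathcal A'$. Then, for every $\mathcal G_j$-measurable and $\Phi$-invariant $f\ge0$,
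$$\mathbb E[f\mathbf 1_{\mathcal A\cap\Omega}]\le2\,\mathbb E[f\mathbf 1_{\mathcal A'}].\tag{A.7}$$

### A.3 A group with few pinned members cannot be predicted

For $\lambda\in\{1,2\}$, call $a$ *$\lambda$-pinned at time $j$* if $\bar x_j(a,b)>\lambda\varepsilon$ for more than $\lambda p/10$ variables $b$. Let $\kappa_k^\lambda$ be the first time at which $G_k$ has more than $\lambda H$ members that are $\lambda$-pinned. Set $\kappa^\lambda_k=J$ if there is no such time.

A pinned variable stays pinned, and a 2-pinned variable is 1-pinned. Hence $1\le\kappa_k^1\le\kappa_k^2$. We write $\kappa_k=\kappa_k^2$ and $r=\lceil L\rceil$.

**Lemma A.2.** *Fix $j\ge1$, a label $k$, an epoch $g$ and a set $B\subset[p]$ with $|B|\ge2p/5$. Let $\iota_a$ indicate that $a\in G_k$ and that $a$ is not 2-pinned at time $j-1$. Let $f\in[0,1]$ be a function of $(\theta_{B^c},(Y_t)_{t\in g},\Pi^j)$. Then, for distinct $a_1,\dots,a_q\in B$ with $q\le r$,*
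$$\mathbb E\Big[f\prod_{i\le q}\iota_{a_i}\Big]\le\Big(\frac{12}K\Big)^q\,\mathbb E[f]+e^{-L^3/3}.$$

*Proof.* Consider tuples $(b_1,\dots,b_q)$ of distinct elements of $B\setminus\{a_1,\dots,a_q\}$. If $\prod_i\iota_{a_i}=1$, at least $(p/5-2q)^q\ge(p/6)^q$ of them satisfy $\bar x_{j-1}(a_i,b_i)\le2\varepsilon$ for all $i$.

Fix a tuple. For $0\le i\le q$, let $\mathcal A_i$ be the event that $b_1,\dots,b_i,a_{i+1},\dots,a_q$ all lie in $G_k$ and that
$$\bar x_j(a_{i'},b_{i'})\le2\varepsilon+(i+1)L^{-4}\quad\text{for all }i'>i.$$
By part 1 of Lemma A.1, on $\Omega$ we have $\prod_i\iota_{a_i}\le(6/p)^q\sum\mathbf 1_{\mathcal A_0}$, where the sum runs over tuples.

By part 2, the map $\Phi^g_{a_{i+1}b_{i+1}}$ sends $\mathcal A_i\cap\Omega$ into $\mathcal A_{i+1}$. It also leaves $f$ invariant. So (A.7) gives
$$\mathbb E[f\mathbf 1_{\mathcal A_i}]\le2\,\mathbb E[f\mathbf 1_{\mathcal A_{i+1}}]+\mathbb P(\Omega^c).$$
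The event $\mathcal A_q$ holds for at most $m^q$ tuples. Iterating and summing over tuples gives the bound $(12/K)^q\,\mathbb E[f]+(12^q+1)\mathbb P(\Omega^c)$. ∎

From now on, $B$ is a uniformly random subset of $[p]$, independent of everything else. Define
$$\mathcal F_{k,g}=\sigma\big(B,\ \theta_{B^c},\ (Y_t)_{t\in g},\ \kappa_k,\ \Pi^{\kappa_k}\big),\qquad h_{k,g}=\mathbb E[\mathbf 1_{G_k\cap B}\mid\mathcal F_{k,g}]\in\mathbb R^p .$$

**Lemma A.3.** *For some constant $c$, we have $\mathbb P(|h_{k,g}|^2>cH)\le e^{-5L}$.*

*Proof.* Fix $j$. On $\{\kappa_k=j\}$, the vector $h_{k,g}$ coincides with a function of $(B,\theta_{B^c},(Y_t)_{t\in g},\Pi^j)$ that is nonnegative and supported in $B$. Let $w$ be this function divided by its norm, with $0/0=0$. On the same event,
$$|h_{k,g}|=\mathbb E[\langle w,u_k\rangle\mid\mathcal F_{k,g}],\qquad 0\le\langle w,u_k\rangle\le\sqrt{2H}+\sum_aw_a\iota_a .$$
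The upper bound holds because $G_k$ has at most $2H$ members that are 2-pinned at time $j-1$.

Let $\xi_a$ be Bernoulli$(12/K)$ variables, independent of each other and of everything else. Condition on $B$, expand the power, and apply Lemma A.2 to each term, taking for $f$ the corresponding product of entries of $w$. Since $\mathbb P(|B|<2p/5)\le e^{-p/50}$, we get
$$\mathbb E\Big(\sum_aw_a\iota_a\Big)^r\le\mathbb E\Big(\sum_aw_a\xi_a\Big)^r+p^r\big(e^{-L^3/3}+e^{-p/50}\big).$$
The last term is at most $1$. By Hoeffding's inequality, the first term on the right is at most
$$\big(12\sqrt p/K+c\sqrt r\big)^r\le(c\sqrt H)^r,$$
where we used $p/K^2=m/K\le H$.

Jensen's inequality now gives $\mathbb E[|h_{k,g}|^r\mathbf 1_{\kappa_k=j}]\le(c\sqrt H)^r$. Sum over $j\le J\le e^r$ and apply Markov's inequality. ∎

### A.4 Few variables become exposed

Let $E_k=\{a:\ x_{\kappa_k}(a,k)>\varepsilon/2\}$. The next lemma is the only place where the memory bound is used.

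**Lemma A.4.** $\sum_k\mathbb E|E_k|\le L^{-3}K^2H$.

*Proof.* For $t$ in epoch $g$, write $h_{k,t}=h_{k,g}$. For $a\in E_k$, let $j_a\le\kappa_k$ attain the maximum in the definition of $x_{\kappa_k}(a,k)$. Writing $u_k=(u_k-2h_{k,t})+2h_{k,t}$, we get
$$\frac{\varepsilon^2}4|E_k|\le2Q_k+8Q_k',\tag{A.8}$$
where
$$Q_k=\beta^2\sum_{t}\sum_{a\in[p]}\max_{j\le\kappa_k}\langle V^j_{t,a},Y_t(u_k-2h_{k,t})\rangle^2,\qquad Q'_k=\beta^2\sum_t\sum_{a\in E_k}\langle V^{j_a}_{t,a},Y_th_{k,t}\rangle^2 .$$

*Bound on $Q_k$.* Let $v$ be a square-integrable random vector that is both $\mathcal F_{k,g}$-measurable and $\mathcal G_J$-measurable. Put $\delta=\langle v,\mathbf 1_{G_k\cap B}-\mathbf 1_{G_k\setminus B}\rangle$. The set $G_k\setminus B$ is $\mathcal F_{k,g}$-measurable, so
$$\langle v,u_k-2h_{k,g}\rangle=\delta-2\,\mathbb E[\delta\mid\mathcal F_{k,g}].$$
The right side has the same second moment as $\delta$. As $B$ is independent of $\mathcal G_J$,
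$$\mathbb E\langle v,u_k-2h_{k,g}\rangle^2=\mathbb E\sum_{b\in G_k}v_b^2.\tag{A.9}$$

For each $t$, the values of $V_t$ after $0,1,\dots,R$ readings of block $t$ form a martingale started at $0$. Let $\nabla_{t,\mathcal I}$ be its increment over a dyadic interval $\mathcal I\subset(0,R]$. There are at most $2L$ dyadic scales. So each $V_t^j$ with $j\le\kappa_k$ is a sum of at most $2L$ increments, all completed by time $\kappa_k$. By orthogonality,
$$\sum_{\mathcal I}\mathbb E_0\|\nabla_{t,\mathcal I}\|_F^2\le2L\,\mathbb E_0\|V_t^J\|_F^2 .$$

Apply (A.9) to
$$v=Y_t^\top\nabla_{t,\mathcal I}\,e_a\ \mathbf 1\{\nabla_{t,\mathcal I}\text{ is completed by time }\kappa_k\}.$$
Drop the indicator on the right side of (A.9), and sum over $k$, $a$, $\mathcal I$ and $t$. Using (A.2) and $\mathbb E\max_t\|Y_t\|^2_{op}\le cp$, we obtain
$$\sum_k\mathbb EQ_k\le2L\beta^2\sum_{t,\mathcal I}\mathbb E\|Y_t^\top\nabla_{t,\mathcal I}\|_F^2\le cL^2\beta^2pJM=cL^2\frac{\nu RM}m.\tag{A.10}$$

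*Bound on $Q'_k$.* For an epoch $g$, define the seminorm
$$\Psi_g(W)=\sup_{E\subset[p],\ |h|=1}\bigg(\frac{\sum_{t\in g}\sum_{a\in E}\langle W_{t,a},Y_th\rangle^2}{p\,(|g||E|+p)}\bigg)^{1/2}.$$
Assume that (a) holds. For fixed $(E,h)$, the numerator is stochastically dominated, given $\mathcal G_0$, by $25p\,\chi^2_{|g||E|}$. So the ratio exceeds $25(2+3x)$ with probability at most $e^{-xp}$.

Take a union bound over the $2^p$ sets $E$ and over a $1/2$-net of the sphere with at most $5^p$ points. This gives $\mathbb E_0(\Psi_g(W)-c)_+\le e^{-p}$ for some constant $c$. By Jensen's and Markov's inequalities, $\Psi_g(V^j)>c+1$ has conditional probability at most $e^{-p}$.

Combining this with Lemma A.3, outside an event of probability $e^{-3L}$ we have $\Psi_g(V^j)\le c$ and $|h_{k,g}|^2\le cH$ for all $g,j,k$.

If $j_a$ falls in pass $i$, then $V_t^{j_a}\in\{V_t^{(i-1)T},V_t^{iT}\}$ for every $t$. Split $E_k$ into $R$ sets according to this pass. Then
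$$Q'_k\le c\beta^2pH\sum_g\big(|g||E_k|+Rp\big)\le c\big(L^{-5}|E_k|+Rps\big).$$
Here we used $\beta^2pH=1/(L^5T)$ and the bound $3\nu L^5$ on the number of epochs.

*Conclusion.* Since $\varepsilon^2=L^{-4}$, the term $cL^{-5}|E_k|$ is absorbed by the left side of (A.8). Outside the exceptional event, $|E_k|\le cL^4(Q_k+Rps)$. The exceptional event contributes at most $Kpe^{-3L}\le1$ to the expected sum. By (A.10) and (A.1),
$$\frac{\sum_k\mathbb E|E_k|}{K^2H}\le cL^{11}\frac{\nu^2RM}{p^2}+cL^9R\nu s+\frac1{K^2H}\le L^{-3}.\qquad∎$$

We next show that exposure is not concentrated on a variable's own group. Let $D$ be the set of variables $a$ for which there is a time $1\le j\le\kappa^1_{\theta_a}$ such that
$$a\text{ is not 1-pinned at time }j-1\qquad\text{and}\qquad x_j(a,\theta_a)>\varepsilon.\tag{A.11}$$
This time is unique, because the second condition makes $a$ 1-pinned at time $j$.

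**Lemma A.5.** $\mathbb E|D|\le5L^{-3}KH$.

*Proof.* Fix $a\ne b$ and $k$, and let $\Phi=\Phi^g_{ab}$ for an arbitrary epoch $g$. Let $\mathcal A_j\in\mathcal G_j$ be the event that $\theta_a=k$, that $j\le\kappa_k^1$, that (A.11) holds, and that $\bar x_{j-1}(a,b)\le\varepsilon$. These events are disjoint. By Lemma A.1, $\bar x_j(a,b)\le3\varepsilon$ on $\mathcal A_j\cap\Omega$.

Apply $\Phi$ to a point of $\mathcal A_j\cap\Omega$, and use part 2 of Lemma A.1. After the exchange, $\theta_b=k$ and $x_j(a,k)>\varepsilon/2$.

A variable other than $a,b$ that is 2-pinned at time $j-1$ after the exchange was 1-pinned before it, because $2\varepsilon-L^{-4}>\varepsilon$ and $p/5-2>p/10$. So after the exchange, $G_k$ has at most $H+2\le2H$ members that are 2-pinned at time $j-1$. This means that $\kappa_k\ge j$.

Thus (A.7) applies with
$$\mathcal A'_j=\Phi(\mathcal A_j)\cap\{\theta_b=k,\ x_j(a,k)>\varepsilon/2,\ \kappa_k\ge j\}\in\mathcal G_j .$$
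These events are disjoint because $\Phi$ is a bijection, and each of them implies $a\in E_k$. Hence
$$\mathbb P\Big(\Omega\cap\bigcup_j\mathcal A_j\Big)\le2\,\mathbb P(\theta_b=k,\ a\in E_k).$$

If $a\in D\cap G_k$, then $\bigcup_j\mathcal A_j$ occurs for at least $p/2$ values of $b$. Summing over $b$ gives
$$\mathbb P\big(\Omega\cap\{a\in D\cap G_k\}\big)\le\frac4K\,\mathbb P(a\in E_k).$$
Sum over $a$ and $k$, apply Lemma A.4, and add $p\,\mathbb P(\Omega^c)$. ∎

### A.5 Most variables are never pinned

The two previous lemmas control each group until its stopping time. We now show that, for most groups, this time is $J$.

**Lemma A.6.** *With probability at least $1-2/L$, at most $5p/L$ variables are 1-pinned at time $J$.*

*Proof.* By Markov's inequality, with probability at least $1-2/L$,
$$\sum_k|E_k|\le K^2H/L^2\qquad\text{and}\qquad|D|\le KH/L.$$
The rest of the argument is deterministic.

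Let $D'$ consist of $D$ and of the variables that lie in more than $K/L$ of the sets $E_k$. Then $|D'|\le2KH/L$. Call a group $k$ *exceptional* if $|E_k|>p/L$ or $|G_k\cap D'|>H$. Since $H\le m$, at most $3K/L$ groups are exceptional. Let $Z$ be the union of $D'$ and the exceptional groups, so that $|Z|\le5p/L$.

We show by induction on $j$ that no variable outside $Z$ is 1-pinned at time $j$. This is clear at time $0$. Assume it at time $j-1$.

At that time, a non-exceptional group $k$ has at most $H$ members that are 1-pinned. Hence $j\le\kappa_k^1\le\kappa_k$. For $a\notin Z$, it follows that $x_j(a,\theta_a)\le\varepsilon$, since otherwise $a$ would belong to $D$.

Consequently, if $a,b\notin Z$ and $\bar x_j(a,b)>\varepsilon$, then $a\in E_{\theta_b}$ or $b\in E_{\theta_a}$. For $a\notin Z$, the number of $b$ with $\bar x_j(a,b)>\varepsilon$ is therefore at most
$$|Z|+m\frac KL+\frac pL\le\frac{7p}L\le\frac p{10}.$$
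So $a$ is not 1-pinned at time $j$. ∎

### A.6 End of the proof

Call a variable *free* if it is not 2-pinned at time $J-1$. By Lemma A.6, the expected fraction of variables that are not free is at most $7/L$.

Call a group of $\widehat G$ *small* if it has at most $Lm$ members. At most $K/L$ groups are not small, and together they contribute at most $1/L$ to the overlap.

Let $\mathcal N$ count the ordered pairs of distinct free variables that share a group of $G^*$ and a small group of $\widehat G$. Apply Lemma A.2 with $B=[p]$, $j=J$ and $q=2$, taking for $f$ the indicator that a given pair shares a small group of $\widehat G$. At most $pLm$ pairs do so. Summing over pairs and over $k$ gives $\mathbb E\mathcal N\le145Lm^2$.

Fix any matching $\sigma$. Let $y_k$ count the free variables in $G_k\cap\widehat G_{\sigma(k)}$ if $\widehat G_{\sigma(k)}$ is small, and let $y_k=0$ otherwise. Then $\sum_ky_k^2\le\mathcal N+p$, so $\sum_ky_k\le\sqrt{K(\mathcal N+p)}$. Altogether,
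$$\mathbb E[\mathrm{ov}(\widehat G,G^*)]\le\frac8L+\sqrt{\frac{145L}K+\frac1m}\le\frac9L.\qquad∎$$

## Appendix B. Proofs of the upper bounds and of Theorem 2.2

For $\tau\le1/m$ we have $\|\Sigma_\theta\|_{op}\le2$. Consider fixed vectors $v,w$ and a batch of $n'\ge x$ observations. By Bernstein's inequality, with probability at least $1-2e^{-x}$,
$$|w^\top(\widehat\Sigma-\Sigma_\theta)v|\le c\,|v||w|\sqrt{x/n'}.\tag{B.1}$$
We apply this conditionally on the earlier batches.

With probability at least $1-c/p$, all stored numbers are bounded by a fixed power of $p/\tau$. The number of updates obeys a bound of the same form. Rounding to $O(\ell)$ bits therefore changes each accumulated statistic by less than any prescribed power of $\tau/p$. The margins below absorb this error.

### B.1 Proof of Proposition 3.1

Let $P=m^{-1}\sum_ku_ku_k^\top$, and let $v_0,v_1,\dots,v_{i_0}$ be the iterates of one vector, where $i_0=\lceil\log_2m\rceil$. Put
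$$\rho_i=|v_i|/\sqrt p,\qquad z=4\sqrt{\log p},\qquad\delta=1/(100z).$$
We have $v_{i+1}=Pv_i+\xi_i$, where $\xi_i=(\widehat\Sigma-\Sigma_\theta)v_i/(\tau m)$.

Apply Hoeffding's inequality to $Pv_0$, and apply (B.1) with $w=e_a$ and with $w=u_k/m$. For $c_0$ large, with probability at least $1-c/p$, all the vectors satisfy at all steps
$$|Pv_0|_\infty\le z,\qquad|\xi_i|_\infty\le\delta\rho_i,\qquad|P\xi_i|_\infty\le\delta\rho_i/\sqrt m .$$

We claim that $|Pv_i-Pv_0|_\infty\le1/8$ and $\rho_i\le3z+2^{-i}\sqrt m$ for $i\le i_0$. This holds for $i=0$. If it holds up to some $i<i_0$, then
$$\rho_{i+1}\le z+\tfrac18+\delta\rho_i\le3z+2^{-i-1}\sqrt m .$$
Since $i_0\le2\sqrt m$, we also have
$$|Pv_{i+1}-Pv_0|_\infty\le\delta\,(2+3zi_0/\sqrt m)\le1/8 .$$
This proves the claim. It gives $|v_{i_0}-Pv_0|_\infty\le1/8+5z\delta<1/4$. Hence any two variables of the same group are linked.

The difference between the values of $Pv_0$ on two groups is a Rademacher sum with variance $2$ and fourth moment at most $12$. By the Paley–Zygmund inequality, its modulus is at least $1$ with probability at least $1/12$. With $\lceil36\log p\rceil$ vectors, every pair of groups is separated by some vector, with probability at least $1-1/p$. The sample and memory counts follow from the description of the algorithm. ∎

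### B.2 Proof of Proposition 3.2

By Chernoff's bound for sampling without replacement, with probability at least $1-c/p$, every group has at least $x/2$ members in $S_x$ for all integers $x\in[q,m]$.

Apply (B.1) with $x=3q\log p$, which is at most $n_1$ because $q\tau\le1$. A union bound shows that, for all pairs $U,U'$,
$$\Big|\mathrm{sc}(U,U')-\frac1{q^2}\sum_k|U\cap G_k||U'\cap G_k|\Big|\le0.01 .$$
A set with $\mathrm{sc}(U,U)\ge0.99$ therefore has at least 98% of its members in one group. Every group contains such a set. Two such sets have a score of at least $0.95$ if their dominant groups coincide, and of at most $0.05$ otherwise. So step 2 returns exactly one seed per group.

Suppose that the seeds entering stage $i$ are 98% pure and have at least $2^iq$ members. The statistic of step 3 has mean at least $0.98\tau$ for the correct seed, and at most $0.02\tau$ for the others.

Since $2^iq\le m$, each batch has at least $c_0\log p$ observations. By (B.1) and a union bound, all deviations are at most $c\sqrt{\log p/(qn_1)}\le\tau/4$. All assignments are then correct. If the algorithm continues, the new seeds have at least $2^iq^2/2\ge2^{i+1}q$ members, which completes the induction.

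There are $O(\log p)$ stages, and each reads at most $2n_1$ observations. At any time the algorithm holds $O(q^2K^2)$ sums and $O(p)$ labels. ∎

### B.3 Proof of Theorem 2.2

*Upper bound.* Proposition 3.1 gives $n^*\le c\ell^3Kn_0$. Next, apply Proposition 3.2 with
$$q=\Big\lfloor\frac m2\wedge\frac1K\sqrt{\frac M{c\ell}}\Big\rfloor .$$
The assumptions ensure that $q\ge c_0\log p$ and that the algorithm fits in $M$ bits. This gives $n^*\le c\ell^3n_0(1\vee p/\sqrt M)$.

*Lower bound.* Let $\theta$ and $\theta'$ differ by the exchange of two distinct labels. The conditional laws in Appendix A.2, with $\tau$ in place of $\beta$, show that the Kullback–Leibler divergence per observation is at most $2m\tau^2$. Recovering both partitions with probability $3/4$ requires a total variation distance of at least $1/2$. By Pinsker's inequality, $n^*\ge n_0/4$.

Put $n'=n_0F(M)/(c_2R\log^{16}(pR/\tau))$. It remains to treat the case $n'>n_0/4$, in which $F(M)>1$.

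Take $n=\lceil4n'\rceil$. Then $n_0\le n\le Kn_0$, and so $L\le2\log(pR/\tau)$. The assumptions give $m\ge p/\sqrt M$ and $n_0/p\ge K$. Hence the minimum in (2.1) is at least $F(M)/R$, and (2.1) holds for $c_2$ large.

By Theorem 2.1, exact recovery has average probability at most $9/L<3/4$. A procedure may ignore observations, so the same holds for every smaller sample size. Therefore $n^*>n\ge n'$. ∎
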